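# Output Perturbation Is Complete for Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Output perturbation makes learning private by adding noise to the result of a stable algorithm. We ask whether any learning task needs substantially more data under this method than under the best private algorithm. The known general reduction goes through replicability and squares the sample size.

We show that a logarithmic overhead suffices. Suppose a task has a $(1,\frac1{20n})$-differentially private learner on $n$ examples. At constant confidence, it then has an $(\epsilon,\delta)$-private learner on $O(n\ln(1/\delta)/\epsilon)$ examples that adds truncated Laplace noise, once, to a vector of constant global sensitivity. The bound does not depend on the dimension or on the number of hypotheses.

The same analysis gives the optimal sample cost of reducing the privacy parameter $\delta$. It also shows that, up to a logarithmic factor in sample size, private learning is equivalent to learning a model that stays exactly the same under logarithmically many adversarial changes to the data.

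## 1 Introduction

Models trained on personal data can disclose that data, and differential privacy [10] is the standard way to limit the disclosure. Its simplest mechanism is output perturbation: compute a quantity that no single example can change much, and add noise. In machine learning, that quantity is usually the output of a stable algorithm such as regularized risk minimization [3, 7].

Many of the best private learners have a different form. They use the exponential mechanism [14, 19], perturb an objective [7], or run recursive procedures with their own privacy analysis [8]. Steinke [20] asked whether noise addition can replace the first of these tools. We study the question for all private learners at once: *how many more examples are needed if the learner must be a stable algorithm followed by one addition of noise?*

The best general answer we know follows from Bun et al. [4]. They convert a private learner on $n$ examples into a replicable learner on $\widetilde O(n^2)$ examples, whose votes can be released through a noisy histogram. They also prove that replicability can require this quadratic increase. That route therefore cannot decide whether output perturbation is polynomially weaker than general private learning.

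In this paper we show that it is not. For any $k$, a private learner on $n$ examples yields a randomized map on $O(nk)$ examples that has global sensitivity $1$ for every value of its seed. With high constant probability, the map puts weight $k$ on one good hypothesis and weight zero on all others. Taking $k=O(\ln(1/\delta)/\epsilon)$ and adding noise gives the result. The main step shows that subsampling a private algorithm protects a typical output against *all* small sets of deletions simultaneously, with no union bound over those sets.

We then determine the trade-off between sample size and $\delta$, for which the previous general reduction was also quadratic [4], and give applications to data poisoning. Table 1 summarizes the bounds. All results concern sample complexity, and the reductions need not be computationally efficient. Proofs are in Appendix A.

## 2 Preliminaries

Examples come from a measurable space $\mathcal Z$. Outputs come from a countable set $\mathcal H$, for example all models with a finite description. It contains a failure symbol $\bot$. We write $\mathbf e_h$ for the unit vector indexed by $h$, and $p(O)=\sum_{h\in O}p(h)$ for $O\subseteq\mathcal H$. Two datasets of equal size are *neighbours* if they differ in at most one position.

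**Definition 1 (Differential Privacy).** An algorithm $M$ is $(\epsilon,\delta)$-private if $\Pr[M(S)\in O]\le e^\epsilon\Pr[M(S')\in O]+\delta$ for all neighbours $S,S'$ and all events $O$.

**Definition 2 (Learning Task).** A task is a family of distributions $D$ on $\mathcal Z$, each with a set $\mathrm{Good}(D)\subseteq\mathcal H\setminus\{\bot\}$. A learner $M$ on $n$ examples has *failure probability* $\beta$ if $\Pr_{S\sim D^n}[M(S)\notin\mathrm{Good}(D)]\le\beta$ for every $D$ in the family.

This covers proper and improper PAC learning, agnostic learning, convex and non-convex stochastic optimization, and density estimation. The accuracy requirement is part of the task, so our reductions preserve it exactly.

**Definition 3 (Output Perturbation).** An output perturbation learner draws a public seed $\omega$, releases $f_\omega(S)+\nu$, and decodes this vector without further access to $S$. Each $f_\omega$ is deterministic. The noise $\nu$ has i.i.d. coordinates and is independent of $(S,\omega)$. The learner is $(\epsilon,\delta)$-private if the whole released vector is $(\epsilon,\delta)$-private for every fixed $\omega$.

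Throughout, the target parameters satisfy $0<\epsilon\le1$ and $0<\delta,\beta\le1/2$. We use the truncated Laplace mechanism [11] in the following form.

**Lemma 4.** *Suppose that between neighbours, $f$ changes in at most $m$ coordinates, each by at most $1$. Let $R=(m/\epsilon)\ln(1+1/\delta)$. Let $\nu$ have independent coordinates with density proportional to $e^{-\epsilon|x|/m}$ on $[-R,R]$. Then $f(S)+\nu$ is $(\epsilon,\delta)$-private.*

We also use amplification by subsampling [2, 14]. If an $(\epsilon_1,\delta_1)$-private algorithm is run on a fraction $q$ of the data, sampled without replacement, the result is $(\ln(1+q(e^{\epsilon_1}-1)),\,q\delta_1)$-private.

### 2.1 Related Work

**The Power of Noise Addition.** Steinke [20] and Leeman and Manurangsi [16] solve private selection with adaptively chosen Gaussian queries. The latter come within a $(\log\log|\mathcal H|)^{O(1)}$ factor of the exponential mechanism. Our setting differs: we allow truncated noise, use no adaptivity, and treat every approximately private learner.

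**Stability and Private Learning.** Global stability and replicability both imply private learnability [5, 13]. The closest work to ours is the converse of Bun et al. [4] described above. Two recent preprints study the private sample complexity of PAC classes, through a combinatorial measure called the stable radius [22] and under different schedules $\delta(n)$ [23]. Our reductions apply to arbitrary tasks and do not use these results.

**Techniques.** Correlated sampling was used for privacy in [4, 13], and we use its exponential-clock form (see [1]). Releasing an answer that is far from instability is due to [9, 21]. The idea of searching for a large deletion-stable subset, and comparing two such subsets through their intersection, comes from [12, 15]; see also [18]. Our contribution is Lemma 5, which supplies the required deletion stability from any private learner at linear cost, and the reductions built on it.

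## 3 Stability via Privacy

Let $M$ be a $(1,\delta_0)$-private algorithm on $n$ examples, and let $S\in\mathcal Z^N$ with $N\ge4n$. For $I\subseteq[N]$, let $\mathcal T(I)$ be the set of ordered $n$-tuples of distinct indices from $I$. Define

$$u^S_I(h)=\frac1{|\mathcal T([N])|}\sum_{t\in\mathcal T(I)}\Pr[M(S_t)=h],\qquad u^S=u^S_{[N]}.$$

Thus $u^S$ is the output distribution of $M$ on a random subsample. The function $u^S_I$ is nondecreasing in $I$ and depends only on the examples indexed by $I$. A subsample of an i.i.d. sample is i.i.d., so

$$\mathbb E_{S\sim D^N}\,u^S(O)=\Pr_{S\sim D^n}[M(S)\in O].\tag{1}$$

We omit the superscript when $S$ is fixed.

The vector $u$ is stable whether or not $M$ is private. However, its mass may be spread over so many hypotheses that noise hides all of it. Privacy gives a stronger, coordinatewise property, which will let us concentrate the mass.

**Lemma 5 (Simultaneous deletions).** *Let $\eta=6n/N$. For every $S$ there is a function $b:\mathcal H\to[0,\infty)$ with $b(\mathcal H)\le2n\delta_0$ such that, for all $h$, all $I$ with $|I|\ge3N/4$, and all $i\in I$,*

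$$u_I(h)\le(1+\eta)\,u_{I\setminus\{i\}}(h)+b(h),\tag{2}$$

$$u_I(h)\ge e^{-\eta(N-|I|)}\,u(h)-b(h).\tag{3}$$

One error function $b$ serves all sets $I$, so the deleted examples may be chosen after seeing $h$. Group privacy and a union bound over $k$ deletions would instead require $\delta_0$ to be smaller than about $1/\binom Nk$.

**Theorem 6 (Stable representation).** *Let $k\ge1$ be an integer, let $N\ge24nk$, and suppose $\kappa=12nk/N+2n\delta_0<1$. There is a random map $F_\omega:\mathcal Z^N\to\{0,\dots,k\}^{\mathcal H}$ with the following properties.*

1. *For every $\omega$ and $S$, the vector $F_\omega(S)$ has at most one nonzero coordinate. For every $\omega$ and all neighbours $S,S'$, $\|F_\omega(S)-F_\omega(S')\|_1\le1$.*
2. *For every $S$ and $O\subseteq\mathcal H$, $\Pr_\omega[F_\omega(S)=k\mathbf e_h\text{ for some }h\in O]\ge u^S(O)-\kappa$.*
3. *For every $S$ and $h$, $\Pr_\omega[F_\omega(S)_h>0]\le u^S(h)/(1-\kappa)$.*

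The weight vector $F_\omega(S)/k$ thus has worst-case sensitivity $1/k$, and yet it is usually the indicator of a single hypothesis. Algorithm 1 perturbs several independent copies to obtain high confidence.

> **Algorithm 1: Output perturbation for a general task**
>
> 1. Set $m=\lceil\log_2(1/\beta)\rceil$, $R=(m/\epsilon)\ln(1+1/\delta)$ and $k=\lfloor2R\rfloor+1$. Take a dataset $S$ of size $N=120nk$.
> 2. Draw independent public seeds $\omega_1,\dots,\omega_m$ and compute $\mathbf w=(F_{\omega_1}(S),\dots,F_{\omega_m}(S))$.
> 3. Release $\mathbf w+\nu$, with $\nu$ as in Lemma 4.
> 4. Find the first block with a coordinate larger than $R$, and return the hypothesis indexing that coordinate. If there is none, return $\bot$.

**Theorem 7 (Completeness of output perturbation).** *Suppose a task has a $(1,\frac1{20n})$-private learner on $n$ examples with failure probability $\beta$. Then Algorithm 1 is an $(\epsilon,\delta)$-private output perturbation learner for the same task. It has failure probability $2\beta$ and sample size*

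$$N=O\!\left(\frac{n\ln(1/\delta)\ln(1/\beta)}{\epsilon}\right).$$

A zero coordinate never crosses the threshold. To compute the returned hypothesis, it is therefore enough to sample at most $m$ scalar noise variables, even when $\mathcal H$ is infinite. All other randomness is public.

**Remark 8.** Subsampling can be avoided if stability is required only with high probability over the seed. Let $M$ be $(\epsilon_0,\delta_0)$-private, with $0<\epsilon_0\le1$ and $0<\delta_0\le1/2$. Let $\gamma\in(0,1]$, and suppose $\epsilon=17\epsilon_0\ln(1+1/\delta_0)/\gamma\le1$. Then some release $(\omega,G_\omega(S)+\nu)$ is $(\epsilon,23\delta_0/\epsilon_0)$-private and, on every dataset $S$, decodes to within total variation distance $\gamma$ of $M(S)$.

## 4 The Sample-Privacy Trade-off

Theorem 7 also strengthens the privacy guarantee, since $\delta$ may be far smaller than $\delta_0$. Subsampling alone would multiply the sample size by $\delta_0/\delta$ to achieve this. We first sharpen the cost when the new learner may have any form, and then give lower bounds.

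### 4.1 Amplifying δ

**Theorem 9.** *Suppose a task has a $(1,\delta_0)$-private learner on $n$ examples with failure probability $\beta$, where $\delta_0\le\frac1{50n}$. Let $L=\min\{n,\ln\frac1{16n\delta_0}\}$. Then the task has an $(\epsilon,\delta)$-private learner with failure probability $2\beta$ and sample size*

$$O\!\left(\frac n\epsilon\left(1+\frac{\ln(1/\delta)}{L}\right)\right).$$

*If also $e^{-n}\le\delta_0\le n^{-2}$ and $\delta\le\delta_0$, this is $O\!\left(\frac n\epsilon\cdot\frac{\ln(1/\delta)}{\ln(1/\delta_0)}\right)$.*

For example, passing from $\delta_0=n^{-2}$ to $\delta=n^{-100}$ costs only a constant factor, for every task.

### 4.2 Lower Bounds

The following consequence of Theorem 6 gives a way to state its optimality.

**Definition 10 (Robust Learner).** A learner with a public seed is *$r$-robust* with failure probability $\beta$ if the following holds for every $D$ in the task. With probability at least $1-\beta$ over the seed and $S\sim D^N$, its output is good and is the same on all datasets within Hamming distance $r$ of $S$.

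Let $\mathrm{Table}(d,Y)$ be the task of learning an unknown $c\in Y^d$ from examples $(j,c_j)$, with $j$ uniform in $[d]$. A hypothesis in $Y^d$ is good if it differs from $c$ in at most $d/10$ entries.

**Theorem 11.**

1. *$\mathrm{Table}(d,\{1,2\})$ has a $(1,0)$-private learner with $n=O(d)$ and failure probability $1/100$. Every $r$-robust learner with failure probability $1/10$ needs at least $0.3\,d(r+1)$ examples.*
2. *For $0<\delta_0\le1/2$, $\mathrm{Table}(d,\mathbb N)$ has a $(1,\delta_0)$-private learner with $n=O(d\ln(1/\delta_0))$ and failure probability $1/100$. Every $(\epsilon,\delta)$-private learner with failure probability $1/10$ needs at least $\frac d{10\epsilon}\ln(1+0.7\epsilon/\delta)$ examples.*

The first part shows that the sample size $O(nk)$ in Theorem 6 is optimal for small constant $\kappa$. The second matches the last bound of Theorem 9 up to a constant whenever $\delta\le\epsilon^2$.

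| Required learner | Via replicability [4] | This paper | Worst-case lower bound |
|---|---|---|---|
| $(\epsilon,\delta)$-private output perturbation | $\widetilde O(n^2)\frac{\ln(1/\delta)}\epsilon$ | $O\big(\frac{n\ln(1/\delta)}\epsilon\big)$ | $\Omega\big(\frac{n\ln(1/\delta)}{\epsilon\ln n}\big)$ |
| Any $(\epsilon,\delta)$-private learner | $\widetilde O(n^2)\frac{\ln(1/\delta)}\epsilon$ | $O\big(\frac{n\ln(1/\delta)}{\epsilon\ln n}\big)$ | $\Omega\big(\frac{n\ln(1/\delta)}{\epsilon\ln n}\big)$ |
| $r$-robust learner, $r\ge1$ | $\widetilde O(n^2)\,r$ | $O(nr)$ | $\Omega(nr)$ |

*Table 1: Sample sizes obtainable from a $(1,n^{-c})$-private learner on $n$ examples, where $c$ is a sufficiently large constant. Confidence is constant and $\delta\le\min\{n^{-c},\epsilon^2\}$.*

## 5 Applications of Stability via Privacy

**Certified Robustness to Poisoning.** Defenses based on voting certify that an individual prediction survives a bounded number of changes to the training set [17]. Definition 10 requires this of the entire model, against an adversary who sees both the data and the seed.

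**Corollary 12.** *Let $0<\gamma\le1/2$. A $(1,\delta_0)$-private learner on $n$ examples with failure probability $\beta$ yields an $r$-robust learner on $\lceil12n(r+1)/\gamma\rceil$ examples with failure probability $\beta+\gamma+2n\delta_0$. Conversely, an $r$-robust learner with $r>2\ln(1+1/\delta)/\epsilon$ yields an $(\epsilon,\delta)$-private learner with the same sample size and failure probability.*

The converse is the known distance-to-instability argument [9, 21]. Together, the two directions show that privacy with inverse-polynomial $\delta$ and robustness at logarithmic radius need the same number of examples, up to a logarithmic factor and a change in the constant confidence.

**Untruncated Noise.** For finite $\mathcal H$, the same stable map works with the usual noise distributions.

**Corollary 13.** *In Theorem 7, let $\mathcal H$ be finite and $\beta$ constant. Laplace noise gives an $(\epsilon,0)$-private output perturbation learner on $O(n\ln(2|\mathcal H|)/\epsilon)$ examples. For $\rho\le1$, Gaussian noise gives one satisfying $\rho$-zero-concentrated privacy [6] on $O(n\sqrt{\ln(2|\mathcal H|)/\rho})$ examples. Both have failure probability $3\beta$.*

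**Improving Existing Bounds.** Any polylogarithmic dependence on $1/\delta$ can be made logarithmic.

**Corollary 14.** *Let $a\ge2$ and $c\ge1$. Suppose that for every $\delta\le1/2$, a task has a $(1,\delta)$-private learner on at most $a\ln^c(a/\delta)$ examples with failure probability $\beta$. Then it has $(\epsilon,\delta)$-private learners on $O_c(a\ln^{c-1}(a)\ln(a/\delta)/\epsilon)$ examples with failure probability $2\beta$.*

## 6 Conclusion

Up to a logarithmic factor in sample size, every privately learnable task can be learned by a stable algorithm followed by one addition of noise. The cost of the stable representation and the cost of reducing $\delta$ are both optimal up to constants. We have not closed the factor $\ln n$ in the first row of Table 1. It also remains open which tasks admit a stable map that can be computed efficiently.

## Broader Impact

In the construction, privacy rests on one sensitivity bound and a few secret random numbers. This may help in designing systems that are easier to audit. The algorithms enumerate subsamples and are not intended for deployment. The robustness guarantee covers a bounded number of changes to an i.i.d. sample, and does not address biased data collection or distribution shift.

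## A Proofs

**Proof (Lemma 4).** Let $\lambda=\epsilon/m\le1$, and note that $R\ge1$. Shifting one coordinate by at most $1$ changes its density by a factor of at most $e^\lambda$ on the common support. The mass outside the common support is at most

$$\frac{e^{-\lambda(R-1)}-e^{-\lambda R}}{2(1-e^{-\lambda R})}=\frac{e^\lambda-1}{2(e^{\lambda R}-1)}\le\lambda\delta.$$

Over the at most $m$ coordinates that change, the density ratio is at most $e^\epsilon$ outside an event of probability at most $m\lambda\delta\le\delta$. The other coordinates are independent of these and have the same law on both datasets. ∎

**Proof (Lemma 5).** Write $T=|\mathcal T([N])|$ and $p_t(h)=\Pr[M(S_t)=h]$. For $i\in t$ and $j\notin t$, let $t[i\to j]$ be the tuple with $j$ in place of $i$. Put

$$x_{t,i,j}(h)=\big(p_t(h)-e\,p_{t[i\to j]}(h)\big)_+.$$

The two subsamples are neighbours. Applying Definition 1 to the set where $x_{t,i,j}>0$ gives $x_{t,i,j}(\mathcal H)\le\delta_0$. Define

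$$b_i=\frac2{NT}\sum_{t\in\mathcal T([N]):\,i\in t}\ \sum_{j\notin t}x_{t,i,j},\qquad b=\sum_{i=1}^Nb_i.$$

There are $Tn(N-n)$ triples $(t,i,j)$, so $b(\mathcal H)\le2n\delta_0$.

Fix $I$ with $|I|\ge3N/4$, and fix $i\in I$. Sum the pointwise inequality $p_t\le e\,p_{t[i\to j]}+x_{t,i,j}$ over all $t\in\mathcal T(I)$ containing $i$ and all $j\in I\setminus t$. Each such $t$ occurs $|I|-n$ times on the left. Each $t'\in\mathcal T(I\setminus\{i\})$ occurs exactly $n$ times on the right, once for each choice of $j\in t'$. Dividing by $T$ gives

$$(|I|-n)\,(u_I-u_{I\setminus\{i\}})\le en\,u_{I\setminus\{i\}}+\tfrac N2\,b_i.$$

Since $|I|-n\ge N/2$ and $2e\le6$,

$$u_I\le(1+\eta)\,u_{I\setminus\{i\}}+b_i.\tag{4}$$

This implies (2). For (3), remove the elements of $[N]\setminus I$ from $[N]$ one at a time, applying (4) at each step. Each $b_i$ is used at most once, so

$$u\le(1+\eta)^{N-|I|}\Big(u_I+\sum_{i\notin I}b_i\Big)\le e^{\eta(N-|I|)}(u_I+b).\qquad∎$$

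**Proof (Theorem 6).** Let $\omega=(\omega_h)_{h\in\mathcal H}$ be independent exponential variables of mean $1$. For any nonnegative $a$ with $0<a(\mathcal H)<\infty$,

$$\Pr\left[\frac{a(h)}{\omega_h}>\frac{a(g)}{\omega_g}\text{ for all }g\ne h\right]=\frac{a(h)}{a(\mathcal H)}.\tag{5}$$

This holds because the $\omega_g/a(g)$ are independent exponential variables with rates $a(g)$.

*Construction.* For $|J|\ge N-2k$, let $A(S,J)$ be the unique maximizer of $u^S_J(h)/\omega_h$. Leave it undefined if there is no unique maximizer. For fixed $\omega$, it depends only on $J$ and the examples indexed by $J$.

Call $I$ an *$h$-core* of $S$ if $|I|>N-k$ and $A(S,J)=h$ for every $J\subseteq I$ with $|J|\ge N-2k$. Set

$$F_\omega(S)_h=\max\{|I|-(N-k): I\text{ is an }h\text{-core of }S\},$$

with value $0$ if there is no $h$-core.

*Property 1.* Let $S$ and $S'$ agree outside position $i$, allowing $S=S'$. Suppose $I$ is an $h$-core of $S$ and $I'$ is an $h'$-core of $S'$. The set $J=(I\cap I')\setminus\{i\}$ has size at least $N-2(k-1)-1\ge N-2k$, and the two datasets agree on it. Hence

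$$h=A(S,J)=A(S',J)=h'.$$

So $F_\omega(S)$ and $F_\omega(S')$ both vanish outside one common coordinate $h$.

If $F_\omega(S)_h\ge2$ and $I$ attains the maximum, then $I\setminus\{i\}$ is an $h$-core of $S'$. Thus $F_\omega(S')_h\ge F_\omega(S)_h-1$. This inequality is trivial when $F_\omega(S)_h\le1$. Exchanging $S$ and $S'$ proves the sensitivity bound.

*Property 2.* Fix $S$ and let $\underline u(h)=\min_{|J|\ge N-2k}u_J(h)$. Since $2k\le N/4$, inequality (3) gives $\underline u\ge(1-2k\eta)u-b$. Consequently,

$$\underline u\le u_J\le u\quad\text{for all }|J|\ge N-2k,\qquad\underline u(\mathcal H)\ge1-\kappa.\tag{6}$$

Take $h$ with $\underline u(h)>0$, and suppose $\underline u(h)/\omega_h>u(g)/\omega_g$ for all $g\ne h$. By (6), $A(S,J)=h$ for every $|J|\ge N-2k$. Then $[N]$ is an $h$-core and $F_\omega(S)=k\mathbf e_h$. By (5), this event has probability

$$\frac{\underline u(h)}{\underline u(h)+1-u(h)}\ge\underline u(h).$$

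These events are disjoint for different $h$. Summing over $h\in O$ gives at least $\underline u(O)\ge u(O)-\kappa$.

*Property 3.* If $I$ is an $h$-core, then $A(S,I)=h$. By (6), this implies $u(h)/\omega_h>\underline u(g)/\omega_g$ for all $g\ne h$. By (5), the latter event has probability

$$\frac{u(h)}{u(h)+\sum_{g\ne h}\underline u(g)}\le\frac{u(h)}{1-\kappa}.\qquad∎$$

**Proof (Theorem 7).** Fix the seeds. By Property 1, the integer vector $\mathbf w$ changes between neighbours in at most $m$ coordinates, each by at most $1$. Privacy follows from Lemma 4.

For accuracy, note that $\kappa\le\frac1{10}+\frac1{10}=\frac15$. Fix $S$ and any noise vector with $\|\nu\|_\infty\le R$. The blocks are then independent. Say that a block *fires* if one of its noisy coordinates exceeds $R$.

Only the nonzero coordinate of a block can exceed $R$. A block equal to $k\mathbf e_h$ always fires, because $k>2R$. By Property 2, each block fails to fire with probability at most $\kappa$. By Property 3, it fires at $h$ with probability at most $u^S(h)/(1-\kappa)$. The first firing therefore occurs at $h$ with probability at most

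$$\sum_{j=1}^m\kappa^{j-1}\frac{u^S(h)}{1-\kappa}\le\frac{25}{16}\,u^S(h).$$

No block fires with probability at most $5^{-m}\le\frac25\beta$. Sum over $h\notin\mathrm{Good}(D)$ and apply (1). The failure probability is at most $\frac{25}{16}\beta+\frac25\beta<2\beta$. The bound on $N$ follows from step 1 of the algorithm. ∎

**Proof (Remark 8).** Let $p$ be the law of $M(S)$. Take $\omega$ as above and put $s_h=\ln(p(h)/\omega_h)$. Define

$$G_\omega(S)_h=\frac1{4\epsilon_0}\min\Big\{\gamma,\ \big(s_h-\sup_{g\ne h}s_g\big)_+\Big\},$$

with value $0$ when $p(h)=0$. Add the noise of Lemma 4 with $m=2$ and $\delta=\delta_0$. Return the coordinate exceeding $R$, or $\bot$ if there is none.

By (5), the maximizer of $s_h$ has law $p$. Applying (5) with $p(h)$ replaced by $e^{-\gamma}p(h)$, and summing over $h$, shows that the maximizer leads by at least $\gamma$ with probability at least $e^{-\gamma}\ge1-\gamma$. In that case it is returned, since $\gamma/(4\epsilon_0)>2R$.

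For privacy, let $p'$ be the law of $M$ on a neighbour. The set $B_+=\{p>e^{2\epsilon_0}p'\}$ satisfies $p(B_+)\le e^{-\epsilon_0}p(B_+)+\delta_0$. Hence $p'(B_+)\le p(B_+)\le2\delta_0/\epsilon_0$. Let $B$ be the union of $B_+$ and its counterpart with $p,p'$ exchanged. Then $B$ has mass at most $4\delta_0/\epsilon_0$ under either law.

By (5), $s_h$ is within $1$ of the maximum with probability at most $e\,p(h)$. So, except with probability $8e\delta_0/\epsilon_0\le22\delta_0/\epsilon_0$, no element of $B$ is within $1$ of the maximum on either dataset. For such a seed, discarding $B$ changes neither vector, and all remaining finite scores differ by at most $2\epsilon_0$. At most two coordinates of $G_\omega$ then change, each by at most $1$. Apply Lemma 4 to these seeds and add the probability of the others. ∎

**Proof (Theorem 9).** The assumptions give $1\le L\le n$ and $8e^Ln\delta_0\le1/2$. Set

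$$K=\lceil\log_2(2/\delta)\rceil,\qquad N=\lceil18n+6nK/L\rceil.$$

Then $\eta\le1/3$, $\eta K\le L$ and $K\le N/6$. We first build a $(\ln8,\delta)$-private learner on $N$ examples.

*Construction.* Call $J\subseteq[N]$ *regular for $h$* if $u^S_J(h)\le2u^S_{J\setminus\{i\}}(h)$ for all $i\in J$. Let $d^S_I(h)$ be the largest $d\in\{0,\dots,K\}$ such that every $J\subseteq I$ with $|I\setminus J|<d$ is regular for $h$. This number depends only on $I$ and the examples indexed by $I$. Define

$$v^S(h)=\max_{I\subseteq[N]}2^{d^S_I(h)-K}\,u^S_I(h).$$

By monotonicity, $v^S\le u^S$. The learner samples from $\hat p^S=v^S/v^S(\mathcal H)$.

*Accuracy.* Fix $S$, and call $h$ *typical* if $b(h)\le\frac14e^{-L}u(h)$. The other hypotheses have total $u$-mass at most $4e^Lb(\mathcal H)\le1/2$.

Let $h$ be typical and $|J|\ge N-K$. By (3), $u_J(h)\ge e^{-L}u(h)-b(h)\ge3b(h)$. Substituting in (2) gives, for every $i\in J$,

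$$u_J(h)\le\tfrac43u_{J\setminus\{i\}}(h)+\tfrac13u_J(h).$$

So $J$ is regular for $h$. Hence $d_{[N]}(h)=K$ and $v(h)=u(h)$ for every typical $h$. It follows that $\frac12\le v^S(\mathcal H)\le1$, and therefore

$$v^S\le\hat p^S\le2v^S\le2u^S\quad\text{for every }S.\tag{7}$$

By (1), the failure probability is at most $2\beta$.

*Privacy.* Let $S$ and $S'$ agree outside position $i$. Fix $h$, and let $I$ attain the maximum in $v^S(h)$.

- If $i\notin I$, the same term occurs for $S'$, so $v^S(h)\le v^{S'}(h)$.
- If $i\in I$ and $d^S_I(h)\ge1$, then $u^S_{I\setminus\{i\}}(h)\ge u^S_I(h)/2$ and $d^S_{I\setminus\{i\}}(h)\ge d^S_I(h)-1$. The term for $I\setminus\{i\}$ is the same for both datasets, so $v^S(h)\le4v^{S'}(h)$.
- If $i\in I$ and $d^S_I(h)=0$, then $v^S(h)\le2^{-K}u^S(h)$.

Thus $v^S\le4v^{S'}+2^{-K}u^S$ pointwise. By (7), for every $O$,

$$\hat p^S(O)\le8\,\hat p^{S'}(O)+2^{1-K}\le8\,\hat p^{S'}(O)+\delta.$$

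Finally, run this learner on a random subsample of size $N$ from $\lceil7N/\epsilon\rceil$ examples. Amplification by subsampling gives $(\epsilon,\delta)$-privacy, and the failure probability is unchanged. The last claim of the theorem holds because $L=\Theta(\ln(1/\delta_0))$ in the stated range. ∎

**Proof (Theorem 11).** *Upper bounds.* At constant error and confidence, the exponential mechanism learns a finite Boolean class $\mathcal C$ with $(1,0)$-privacy from $O(\ln|\mathcal C|)$ examples [14]. This gives the upper bound in part 1.

For part 2, apply Lemma 4 to the counts of the pairs $(j,y)$, with $m=2$ and privacy parameters $(1,\delta_0)$. For each $j$, output the least label whose noisy count exceeds $R=2\ln(1+1/\delta_0)$, or the label $1$ if there is none. Entry $j$ is correct whenever $j$ occurs more than $2R$ times. If $n/d\ge\max\{4R,4000\}$, Chebyshev's inequality bounds the probability of the contrary by $4d/n\le10^{-3}$. Markov's inequality then gives failure probability at most $1/100$.

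*Lower bounds.* Consider a learner on $N$ examples, with output $h$ on $S$. Draw $c$ uniformly from $[q]^d$ and $j$ uniformly from $[d]$. With probability at least $0.9\cdot0.9=0.81$, the learner succeeds and $h_j=c_j$.

Let $N_j$ be the number of examples with first coordinate $j$, so that $\mathbb EN_j=N/d$. Let $S^{(j)}$ be $S$ with the labels of those examples replaced by $1$. Given $j$, the dataset $S^{(j)}$ is independent of $c_j$. On this input, any algorithm predicts $c_j$ with probability at most $1/q$.

For part 1, take $q=2$. If the robust learner succeeds and $N_j\le r$, it gives the same output on $S$ and $S^{(j)}$. Markov's inequality yields

$$0.81-\frac N{d(r+1)}\le\frac12,$$

which proves the claim.

For part 2, let $g=10N/d$, so that $\Pr[N_j>g]\le0.1$. Iterating Definition 1 along at most $g$ replacements and averaging gives

$$0.71\le\frac{e^{g\epsilon}}q+\delta\,\frac{e^{g\epsilon}-1}\epsilon.$$

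Letting $q\to\infty$ gives $g\epsilon\ge\ln(1+0.7\epsilon/\delta)$. ∎

**Proof (Corollary 12).** We may assume $\gamma+2n\delta_0<1$, as the first claim is otherwise trivial. Apply Theorem 6 with $k=r+1$. Return the index of the nonzero coordinate of $F_\omega(S)$, or $\bot$ if there is none. If $F_\omega(S)=k\mathbf e_h$, then by Property 1 coordinate $h$ remains positive after any $r$ replacements. By Property 2 and (1), this happens for a good $h$ with probability at least $1-\beta-\gamma-2n\delta_0$.

For the converse, fix the seed. Let $h$ be the learner's output on $S$, and let $j\le r$ be the largest radius around $S$ on which the output is constant. Put $f(S)=j\mathbf e_h$. If two neighbours have different outputs, both vectors are zero. Otherwise the vectors differ in one coordinate, by at most $1$. Apply Lemma 4 with $m=1$ and return the coordinate exceeding $R$. Since $r>2R$, this recovers $h$ whenever $j=r$. ∎

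**Proof (Corollary 13).** The vector $\mathbf w$ has $\ell_1$-sensitivity at most $m$ and $\ell_2$-sensitivity at most $\sqrt m$. Laplace noise of scale $m/\epsilon$ therefore gives $(\epsilon,0)$-privacy [10]. Gaussian noise of variance $m/(2\rho)$ gives $\rho$-zero-concentrated privacy [6]. In Algorithm 1 use, respectively,

$$R=\frac m\epsilon\ln\frac{m|\mathcal H|}\beta\qquad\text{and}\qquad R=\sqrt{\frac m\rho\ln\frac{2m|\mathcal H|}\beta}.$$

A union bound gives $\|\nu\|_\infty\le R$ with probability at least $1-\beta$. The accuracy proof of Theorem 7 holds for every such $\nu$. ∎

**Proof (Corollary 14).** Take $\delta_0=a^{-C}$ and $n=\lceil a((C+1)\ln a)^c\rceil$. For $C$ large enough in terms of $c$ alone, $e^{-n}\le\delta_0\le1/(50n^2)$. Theorem 9 then applies with $L=\Theta_c(\ln a)$ and $n=O_c(a\ln^ca)$, and gives the stated bound. ∎
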